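\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\cS}{\mathrm{S}}
\newcommand{\cT}{\mathrm{T}}
\newcommand{\w}{\omega}
\newcommand{\z}{\zeta}
\newcommand{\e}{\epsilon}

\title{From the Airy and Pearcey Kernels to the Sine Kernel without Residues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Neuschel and Venker found complete asymptotic expansions for the transitions from the extended Airy and Pearcey kernels to the extended sine kernel, uniform for rescaled space and time variables in compact sets. We give one short proof of both expansions, with the same coefficients and error bounds. It rests on two identities that remove the pole of the double contour integral before any contour is moved. We also correct a phase in the explicit first fluctuation term of the Pearcey transition.
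\end{abstract}

\maketitle

\section{Introduction and Statement of Results}

Three kernels govern the local eigenvalue statistics of many large Hermitian random matrices: the sine kernel inside the spectrum, the Airy kernel at a soft edge, and the Pearcey kernel at a cusp. Far from the edge or the cusp, on a side where the eigenvalues accumulate, the last two should resemble the first. Neuschel and Venker \cite{NV} made this precise to all orders. The purpose of this note is to give a simpler proof of their two theorems.

We work with the \emph{extended} kernels, which carry two times $\tau_1,\tau_2\in\R$ besides two positions $u,v\in\R$ and describe the local limits of non-intersecting Brownian motions. The normalizations are those of \cite{NV}. Let $h_t(x):=(4\pi t)^{-1/2}e^{-x^2/(4t)}$ for $t>0$, and $h_t:=0$ for $t\le0$. The \emph{extended Airy kernel} is
\begin{equation}\label{Airy}
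\K^{\rm Ai}_{\tau_1,\tau_2}(u,v):=\frac1{(2\pi i)^2}\int_{\Sigma^{\rm Ai}}d\z\int_{\Gamma^{\rm Ai}}d\w\,
\frac{e^{\frac{\z^3}3-v\z-\tau_2\z^2-\frac{\w^3}3+u\w+\tau_1\w^2}}{\z-\w}-h_{\tau_1-\tau_2}(u-v).
\end{equation}
Here $\Sigma^{\rm Ai}$ runs along two rays from $\infty e^{-i\pi/3}$ through $0$ to $\infty e^{i\pi/3}$, and $\Gamma^{\rm Ai}$ runs along two rays from $\infty e^{-2i\pi/3}$ through $0$ to $\infty e^{2i\pi/3}$. The \emph{extended Pearcey kernel} (see \cite{TW,OR}) is
\begin{equation}\label{Pearcey}
\K^{\rm P}_{\tau_1,\tau_2}(u,v):=\frac1{(2\pi i)^2}\int_{i\R}d\z\int_{\Gamma^{\rm P}}d\w\,
\frac{e^{-\frac{\z^4}4-\frac{\tau_2\z^2}2-v\z+\frac{\w^4}4+\frac{\tau_1\w^2}2+u\w}}{\z-\w}-h_{\frac{\tau_1-\tau_2}2}(u-v),
\end{equation}
where $i\R$ is oriented upwards, and $\Gamma^{\rm P}$ enters $0$ along the rays from $\pm\infty e^{i\pi/4}$ and leaves it along the rays to $\pm\infty e^{-i\pi/4}$. With $p_1:=i$ and $p_2:=e^{i\pi/3}$, the two limits will be
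\begin{equation}\label{sine}
\K^{{\rm S}_j}_{\tau_1,\tau_2}(u,v):=\frac1{2\pi i}\int_{\bar p_j}^{p_j}e^{(\tau_1-\tau_2)\w^2+(u-v)\w}\,d\w-h_{\tau_1-\tau_2}(u-v),\qquad j=1,2.
\end{equation}
Both are versions of the \emph{extended sine kernel}, differing by a linear change of variables and a conjugation. At equal times the first is $\sin(u-v)/(\pi(u-v))$.

In both transitions the term of order $\nu\ge1$ is built from the bounded function
\begin{equation}\label{d}
d_\nu(s):=\frac2{(2\pi i)^2}\,\Re\Bigg\{\sum_{\substack{k,l\ge0\\k+l=2\nu-1}}b_{k,l}B_{k,l}
+e^{is}\sum_{\substack{k,l\ge0\\k+l=\nu-1}}c_{2k,2l}\,\Gamma\big(k+\tfrac12\big)\Gamma\big(l+\tfrac12\big)\Bigg\}
\end{equation}
of $s\in\R$, where
\[
B_{k,l}:=\iint_{\R^2}e^{-(x^2+y^2)}\frac{x^ky^l}{x-iy}\,dx\,dy .
\]
The numbers $b_{k,l}$ and $c_{k,l}$ are the Taylor coefficients defined in \eqref{bc}. They depend on $u,v,\tau_1,\tau_2$ and on the transition, and they are the same as in \cite{NV}.

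We begin with the transition from the edge to the bulk, which is \cite[Theorem 1.1]{NV}.

\begin{thm}\label{thm:Airy}
For every integer $N\ge0$, as $a\to+\infty$,
\[
\frac1{\sqrt a}\,\K^{\rm Ai}_{\tau_1/a,\tau_2/a}\Big(\frac u{\sqrt a}-a,\frac v{\sqrt a}-a\Big)
=\K^{\rm S_1}_{\tau_1,\tau_2}(u,v)+\sum_{\nu=1}^N\frac{d_\nu\big(\frac43a^{3/2}\big)}{a^{3\nu/2}}+\Oh\big(a^{-\frac32(N+1)}\big),
\]
uniformly for $(u,v,\tau_1,\tau_2)$ in compact subsets of $\R^4$. The first fluctuation term is given by
\begin{multline*}
d_1\big(\tfrac43a^{3/2}\big)=-\frac{e^{-(\tau_1-\tau_2)}}{4\pi}\Big\{(u+v)\cos(u-v)-2(\tau_1+\tau_2)\sin(u-v)\\
+\cos\big(\tfrac43a^{3/2}-(u+v)\big)\Big\}.
\end{multline*}
\end{thm}

The transition from the cusp to the bulk is \cite[Theorem 1.4]{NV}, up to the correction in Remark \ref{rem:phase}.

\begin{thm}\label{thm:Pearcey}
For every integer $N\ge0$, as $a\to+\infty$,
\begin{multline*}
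\frac1{a^{1/3}}\,\K^{\rm P}_{2\tau_1/a^{2/3},2\tau_2/a^{2/3}}\Big(\frac u{a^{1/3}}+a,\frac v{a^{1/3}}+a\Big)\\
=\K^{\rm S_2}_{\tau_1,\tau_2}(u,v)+\sum_{\nu=1}^N\frac{d_\nu\big(-\frac{3\sqrt3}4a^{4/3}\big)}{a^{4\nu/3}}+\Oh\big(a^{-\frac43(N+1)}\big),
\end{multline*}
uniformly for $(u,v,\tau_1,\tau_2)$ in compact subsets of $\R^4$. With $\kappa:=\frac12(u-v-\tau_1+\tau_2)$ and $\psi_\pm:=\frac{\sqrt3}2\big((u+\tau_1)\pm(v+\tau_2)\big)$, the first fluctuation term is given by
\begin{multline*}
d_1\big(-\tfrac{3\sqrt3}4a^{4/3}\big)=\frac{e^\kappa}{6\pi}\Big\{\big(\tfrac{u+v}2-\tau_1-\tau_2\big)\sin\psi_-+\sqrt3\,\big(\tfrac{u+v}2+\tau_1+\tau_2\big)\cos\psi_-\\
-\tfrac2{\sqrt3}\cos\big(\tfrac{3\sqrt3}4a^{4/3}+\psi_+\big)\Big\}.
\end{multline*}
\end{thm}

\begin{remark}\label{rem:phase}
In \cite{NV} the last cosine is printed with $-\frac12(u+v+\tau_1+\tau_2)$ in place of $\psi_+$. This is a slip in evaluating $c_{0,0}$ and does not affect the complete expansion stated there. As a check, take $u=v$ and $\tau_1=\tau_2=0$. The kernel then depends only on $x=a+ua^{-1/3}$, and $\frac{3\sqrt3}4x^{4/3}=\frac{3\sqrt3}4a^{4/3}+\sqrt3\,u+o(1)$. So the phase must shift by $\sqrt3\,u=\psi_+$.
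\end{remark}

We close the introduction with some words on the method and on earlier work. In \cite{NV} the two contours are pushed through each other, and the sine kernel appears as a residue. The remaining integral is moved to global paths of steepest descent and expanded at four saddle points for each kernel. Two of the four lie on the pole $\z=\w$ and need a remainder estimate for singular integrals.

Here we expand the \emph{derivative} of the double integral with respect to the large parameter. Its integrand is entire, so the ordinary saddle point method applies, and it returns the termwise derivative of the claimed series. Only a constant of integration is left. One integration by parts, which again leaves an entire integrand, shows that this constant is the sine kernel. Thus no contour is moved across a pole, and no saddle point lies on a singularity. Straight lines and one hyperbola suffice as global contours, and both kernels are treated at once.

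Both devices have precedents. That a derivative in a parameter can cancel the pole is well known; for the Pearcey kernel see \cite[Section 10]{OR} and \cite[(1.6)]{AOvM}. Our computation of the constant is a variant of an argument of Johansson \cite[Proposition 2.3 and Lemma 3.2]{J}, also used in \cite{EPRSY}. For an equal-time kernel, he removes the pole by a dilation of both variables, meets the same difference quotient of $f'$ as in \eqref{PGQ} below, and obtains the sine kernel from two saddle points. The saddle point estimate is classical (see \cite[Chapter 4]{Olver}), and the local coordinates are those of \cite{NV}. What we add is the combination of the two identities, which gives every order of the expansion. No result of these works is assumed in the proofs. Other studies of edge-to-bulk limits include \cite[Section 5.3]{FNH} and \cite{AGK}. For the transition from the Pearcey to the Airy kernel, which we do not consider, see \cite{ACvM,BC}.

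\section{Proofs}

We prove Theorems \ref{thm:Airy} and \ref{thm:Pearcey} together, using the following data.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|ccccccc}
 &\lambda&f(z)&\cS&\cT&p&\gamma&\theta\\\hline
\text{Airy}&a^{3/2}&z^3/3+z&\Sigma^{\rm Ai}&\Gamma^{\rm Ai}&i&e^{i\pi/4}&4/3\\
\text{Pearcey}&a^{4/3}&-z^4/4-z&i\R&\Gamma^{\rm P}&e^{i\pi/3}&\sqrt{2/3}\,e^{2i\pi/3}&-3\sqrt3/4
\end{array}
\]
In both cases
\begin{equation}\label{data}
f'(p)=f'(\bar p)=0,\qquad \gamma^2f''(p)=-2,\qquad f(p)-f(\bar p)=i\theta.
\end{equation}
Throughout, $\lambda\ge1$ and $(u,v,\tau_1,\tau_2)$ ranges over a fixed compact set. The constants $c,C>0$ and all $\Oh$-terms are uniform on this set. Put
\[
\Delta(\z,\w):=f(\z)-f(\w),\qquad F(\z,\w):=e^{-v\z-\tau_2\z^2+u\w+\tau_1\w^2},\qquad R(\z,\w):=\frac{F(\z,\w)}{\z-\w},
\]
and write
\[
\langle A\rangle:=\frac1{(2\pi i)^2}\int_\cS d\z\int_\cT d\w\;e^{\lambda\Delta(\z,\w)}A(\z,\w).
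\]
Under the rescalings in the theorems, the heat kernels in \eqref{Airy} and \eqref{Pearcey} turn into the one in \eqref{sine}. After dilating $\z$ and $\w$ by $a^{1/2}$ and $a^{1/3}$, respectively, the double integrals turn into $I(\lambda):=\langle R\rangle$. Hence both expansions amount to
\begin{equation}\label{goal}
I(\lambda)=L+\sum_{\nu=1}^N\frac{d_\nu(\theta\lambda)}{\lambda^\nu}+\Oh(\lambda^{-N-1}),
\qquad L:=\frac1{2\pi i}\int_{\bar p}^pF(s,s)\,ds.
\end{equation}

To define the coefficients, let $g$ be the conformal map near $0$ with
\[
f(g(x))=f(p)-x^2,\qquad g(0)=p,\qquad g'(0)=\gamma,
\]
and let $\bar g(x):=\overline{g(\bar x)}$. We use the coordinates $(\z,\w)=(g(x),g(iy))$ near $(p,p)$ and $(\z,\w)=(g(x),\bar g(iy))$ near $(p,\bar p)$. With $r^2:=x^2+y^2$, they give
\begin{equation}\label{Delta}
\Delta=-r^2\quad\text{near }(p,p),\qquad \Delta=i\theta-r^2\quad\text{near }(p,\bar p),
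\end{equation}
and they transform $A\,d\z\,d\w$ into $A_+\,dx\,dy$ and $A_-\,dx\,dy$, where
\[
A_+(x,y):=iA\big(g(x),g(iy)\big)g'(x)g'(iy),\qquad
A_-(x,y):=iA\big(g(x),\bar g(iy)\big)g'(x)\bar g'(iy).
\]
The coefficients in \eqref{d} are defined by
\begin{equation}\label{bc}
\varphi:=(x-iy)R_+=\sum_{k,l\ge0}b_{k,l}x^ky^l,\qquad \Phi:=R_-=\sum_{k,l\ge0}c_{k,l}x^ky^l.
\end{equation}
Since $\gamma\ne0$ and $p\neq\bar p$, both functions are analytic and uniformly bounded in a fixed neighborhood of the origin of $\mathbb C^2$. (In the Airy case \cite{NV} has $-g(-y)$ in place of $\bar g(iy)$. The two agree, because both solve $f(\w)=f(-i)+y^2$ and have the same value and derivative at $y=0$.)

\subsection{Removal of the pole}

Let $H(\w):=\int_0^\w F(s,s)\,ds$ and
\begin{equation}\label{PGQ}
P:=\frac{f(\z)-f(\w)}{\z-\w}\,F(\z,\w),\quad
G:=\frac{F(\z,\w)-F(\w,\w)}{\z-\w},\quad
Q:=\frac{f'(\z)-f'(\w)}{\z-\w}\,H(\w).
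\end{equation}
These three functions are entire. We claim that
\begin{equation}\label{key}
I'(\lambda)=\langle P\rangle\qquad\text{and}\qquad I(\lambda)=\langle G\rangle-\lambda\langle Q\rangle.
\end{equation}

The rays of $\cS$ and $\cT$ point in different directions, so $|\z-\w|\ge c(|\z|+|\w|)$ on $\cS\times\cT$, and $1/(\z-\w)$ is locally integrable there. Moreover,
\begin{equation}\label{decay}
\Re\Delta\le C-c\big(|\z|^3+|\w|^3\big)
\end{equation}
within any fixed distance of $\cS\times\cT$. We may therefore differentiate under the integral sign, which gives the first identity.

For the second, let $W:=e^{\lambda\Delta}H(\w)/(\z-\w)$. Since $\partial_\z+\partial_\w$ annihilates $\z-\w$,
\[
\partial_\z W+\partial_\w W=e^{\lambda\Delta}\Big(\lambda Q+\frac{F(\w,\w)}{\z-\w}\Big)=e^{\lambda\Delta}\,(\lambda Q+R-G).
\]
As $H(0)=0$, both $\partial_\z W$ and $\partial_\w W$ are $\Oh\big(1/(|\z|+|\w|)\big)$ near the origin of $\cS\times\cT$ for fixed $\lambda$, so both are integrable. The contours consist of paths from infinity to infinity, and $W$ vanishes at their ends. Hence $\int_\cS\partial_\z W\,d\z=0$ for $\w\in\cT\setminus\{0\}$, and $\int_\cT\partial_\w W\,d\w=0$ for $\z\in\cS\setminus\{0\}$. By Fubini's theorem $\langle\lambda Q+R-G\rangle=0$, which proves \eqref{key}.

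\subsection{Contribution from the saddle points}

Call $A$ \emph{admissible} if it is entire, real on $\R^2$, and bounded in modulus by $Ce^{C(|\z|^2+|\w|^2)}$. The functions $P$, $Q$ and $G=\int_0^1(\partial_\z F)(\w+t(\z-\w),\w)\,dt$ are admissible. We need the saddle point method in the following form.

\smallskip
\emph{Let $A$ be admissible, let $m\ge0$ be an integer, and let $U_\pm$ be polynomials with $A_\pm-U_\pm=\Oh(r^m)$ near the origin of $\R^2$. Then}
\begin{equation}\label{saddle}
\langle A\rangle=\frac2{(2\pi i)^2}\,\Re\iint_{\R^2}e^{-\lambda r^2}\big(U_++e^{i\theta\lambda}U_-\big)\,dx\,dy+\Oh\big(\lambda^{-1-m/2}\big).
\end{equation}
\emph{The error is uniform if the hypotheses hold uniformly and $U_\pm$ have bounded degrees and coefficients.}
\smallskip

To prove this, note that complex conjugation maps each of $\cS$, $\cT$ to itself and reverses its orientation. We deform both contours, keeping this symmetry, so that their upper halves become the following curves through $p$. The last column shows $\Re(f(p)-f(\z))$ for $\cS$ and $\Re(f(\w)-f(p))$ for $\cT$.
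\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{ll|l|l}
 & &t\text{ runs from}&\\\hline
\text{Airy}&\z=i+te^{i\pi/3}&-2/\sqrt3\text{ to }\infty&t^2\big(\frac{\sqrt3}2+\frac t3\big)\\
 &\w=i+te^{2i\pi/3}&-2/\sqrt3\text{ to }\infty&t^2\big(\frac{\sqrt3}2+\frac t3\big)\\\hline
\text{Pearcey}&\z=\frac12+it&0\text{ to }\infty&\frac14\big(t^2-\frac34\big)^2\\
 &\w=t+i\sqrt{t^2+1/2}&\infty\text{ to }-\infty&\big(t-\frac12\big)^2\big(t^2+t+\frac54\big)
\end{array}
\]
The contours move by a bounded distance and $A$ is entire, so $\langle A\rangle$ is unchanged by Cauchy's theorem and \eqref{decay}. Each entry of the last column is positive except at the point $p$, and tends to infinity along the unbounded ends.

At $p$, the directions of the new $\cS$ and $\cT$ differ by at most $\pi/6$ from those of $\gamma$ and $i\gamma$, respectively. In the coordinate $x=g^{-1}(\z)$, the contour $\cS$ thus passes through $0$ from the left to the right half of the double sector $\Re(x^2)>0$. This sector is the set where $\Re f(\z)<\Re f(p)$, and each half is convex. So we can straighten $\cS$ near $p$, keeping this inequality off $p$, until it contains the oriented arc $g(x)$, $-\e\le x\le\e$, for a small fixed $\e>0$. In the same way we arrange that $\cT$ contains the oriented arc $g(iy)$, $-\e\le y\le\e$. By symmetry it then also contains $\overline{g(-iy)}=\bar g(iy)$, $-\e\le y\le\e$.

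Conjugating both variables conjugates the integrand and reverses both orientations. So the double integral is twice the real part of its portion with $\Im\z\ge0$. On this portion we have $\Re\Delta\le-c$ outside the two products of arcs. There $|e^{\lambda\Delta}|\le e^{-c(\lambda-1)}|e^\Delta|$, and $e^\Delta A$ is integrable by \eqref{decay}. With \eqref{Delta} we get
\[
\langle A\rangle=\frac2{(2\pi i)^2}\,\Re\iint_{[-\e,\e]^2}e^{-\lambda r^2}\big(A_++e^{i\theta\lambda}A_-\big)\,dx\,dy+\Oh(e^{-c\lambda}).
\]
Replacing $A_\pm$ by $U_\pm$ costs at most $C\iint_{\R^2}r^me^{-\lambda r^2}dx\,dy=\Oh(\lambda^{-1-m/2})$. Extending the integral to $\R^2$ then costs an exponentially small amount. This proves \eqref{saddle}.

In each use below, $U_\pm$ are obtained by truncating Taylor series of uniformly bounded analytic functions, so the uniformity conditions follow from Cauchy's estimates.

\subsection{The leading term}

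By \eqref{saddle} with $m=0$ and $U_\pm=0$, we have $\langle G\rangle=\Oh(\lambda^{-1})$. By \eqref{data},
\[
Q_+(0,0)=i\gamma^2f''(p)H(p)=-2iH(p),\qquad Q_-(0,0)=0.
\]
Apply \eqref{saddle} to $Q$ with $m=1$ and these constants as $U_\pm$. The second identity in \eqref{key} gives
\begin{equation}\label{limit}
I(\lambda)=-\frac{2\pi}{(2\pi i)^2}\,\Re\{-2iH(p)\}+\Oh(\lambda^{-1/2})\;\longrightarrow\;\frac{\Im H(p)}\pi=\frac{H(p)-H(\bar p)}{2\pi i}=L
\end{equation}
as $\lambda\to\infty$.

\subsection{The complete expansion}

For $N\ge1$, let $\varphi_N$ and $\Phi_N$ consist of the terms of total degree less than $2N$ in \eqref{bc}, and set
\[
E_N(\lambda):=\frac2{(2\pi i)^2}\,\Re\iint_{\R^2}e^{-\lambda r^2}\Big(\frac{\varphi_N}{x-iy}+e^{i\theta\lambda}\Phi_N\Big)\,dx\,dy.
\]
By scaling, $e^{-\lambda r^2}x^ky^l/(x-iy)$ has integral $B_{k,l}\lambda^{-(k+l+1)/2}$, which vanishes by parity if $k+l$ is even. Likewise $e^{-\lambda r^2}x^{2k}y^{2l}$ has integral $\Gamma(k+\frac12)\Gamma(l+\frac12)\lambda^{-(k+l+1)}$, and the other monomials of $\Phi_N$ contribute nothing. Therefore
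\[
E_N(\lambda)=\sum_{\nu=1}^N\frac{d_\nu(\theta\lambda)}{\lambda^\nu}
\]
is exactly the sum in \eqref{goal}. We differentiate its definition and use $r^2=(x+iy)(x-iy)$:
\[
E_N'(\lambda)=\frac2{(2\pi i)^2}\,\Re\iint_{\R^2}e^{-\lambda r^2}\Big(-(x+iy)\varphi_N+e^{i\theta\lambda}(i\theta-r^2)\Phi_N\Big)\,dx\,dy.
\]
On the other hand $I'=\langle P\rangle$ with $P=\Delta\cdot R$, and \eqref{Delta} and \eqref{bc} show that
\[
P_+=-(x+iy)\varphi,\qquad P_-=(i\theta-r^2)\Phi.
\]
So \eqref{saddle} with $m=2N$ says precisely that
\[
I'(\lambda)-E_N'(\lambda)=\Oh(\lambda^{-N-1}).
\]
By \eqref{limit}, $I-E_N$ tends to $L$ at infinity. Integration from $\lambda$ to $\infty$ thus gives $I=L+E_N+\Oh(\lambda^{-N})$ for every $N\ge1$. Using this with $N+1$ in place of $N$, and absorbing the term $d_{N+1}(\theta\lambda)\lambda^{-N-1}$ into the error, we obtain \eqref{goal} for every $N\ge0$.

\subsection{The fluctuations}

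It remains to evaluate $d_1$. Polar coordinates give $B_{1,0}=\pi/2$ and $B_{0,1}=i\pi/2$. In the variables $x$ and $w:=iy$,
\[
\varphi=iF\big(g(x),g(w)\big)\cdot\frac{(x-w)g'(x)g'(w)}{g(x)-g(w)},
\qquad b_{1,0}+ib_{0,1}=(\partial_x-\partial_w)\varphi\big|_{x=w=0}.
\]
The fraction equals $\gamma$ at the origin. It is symmetric in $x$ and $w$, so its derivative under $\partial_x-\partial_w$ vanishes there. Hence
\[
b_{1,0}+ib_{0,1}=i\gamma^2(\partial_\z F-\partial_\w F)(p,p)=-i\gamma^2\big(u+v+2p(\tau_1+\tau_2)\big)F(p,p).
\]
Also $c_{0,0}=i|\gamma|^2F(p,\bar p)/(p-\bar p)$, and \eqref{d} becomes
\[
d_1(\theta\lambda)=-\frac1{4\pi}\,\Re\Big\{-i\gamma^2\big(u+v+2p(\tau_1+\tau_2)\big)F(p,p)+\frac{|\gamma|^2}{\Im p}\,e^{i\theta\lambda}F(p,\bar p)\Big\}.
\]
In the Airy case $-i\gamma^2=|\gamma|^2/\Im p=1$, and
\[
F(p,p)=e^{-(\tau_1-\tau_2)+i(u-v)},\qquad F(p,\bar p)=e^{-(\tau_1-\tau_2)-i(u+v)}.
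\]
In the Pearcey case $-i\gamma^2=\frac23ip$ and $|\gamma|^2/\Im p=\frac4{3\sqrt3}$, while $F(p,p)=e^{\kappa+i\psi_-}$, $F(p,\bar p)=e^{\kappa-i\psi_+}$, and
\[
p\big(u+v+2p(\tau_1+\tau_2)\big)=\big(\tfrac{u+v}2-\tau_1-\tau_2\big)+i\sqrt3\,\big(\tfrac{u+v}2+\tau_1+\tau_2\big).
\]
Taking real parts gives the two stated formulas and completes the proof of Theorems \ref{thm:Airy} and \ref{thm:Pearcey}. \qed

\end{document}
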